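\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\menu}{\mathcal{M}}

\title{The Query Complexity of Truthful Non-Bossy EFX Mechanisms\\ Under Leveled Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A valuation is \emph{leveled} if each bundle is worth more than every bundle with fewer goods. Christodoulou and Christoforidis showed that, for such valuations, a serial dictatorship is truthful, non-bossy and EFX. Its first agent has to compare all bundles of a given size, and we ask how much of this work can be avoided. Consider $n$ agents and $m=kn+r$ goods, all to be allocated, where $k\ge2$ and $1\le r<n$. We first characterize the deterministic mechanisms that are truthful, non-bossy and EFX on strict leveled valuations, assuming neither Pareto optimality nor neutrality. In each of them, the agents who receive $k$ goods choose in turn from menus that satisfy a closure condition. We then bound the size of these menus. For $r=1$, every such mechanism needs at least $\binom mk-1$ value queries. For $r\ge2$, it needs at least $\frac12e^{\min\{k,\lambda\}/6}-1$ queries, where $\lambda=(n-1)/(r-1)$; this is $2^{\Omega(\sqrt m)}$ when $m=n^2+2$. Both bounds hold even for submodular leveled valuations. Finally, for $r\ge2$ we construct such a mechanism with $m^{O(\lambda\log^2(2\lambda))}$ queries. Hence the exponent of our lower bound is tight up to a polylogarithmic factor in $m$.
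\end{abstract}

\section{Introduction}

Envy-freeness up to any good (EFX) asks that no agent prefer the bundle of another once any single good is removed from it \citep{Caragiannis}. It is a demanding requirement. Complete EFX allocations can fail to exist for submodular valuations \citep{NoEFX}, and even for two additive agents they cannot be guaranteed by a deterministic truthful mechanism \citep{ABCM}.

Leveled valuations, under which more goods are always better than fewer, escape both obstacles. Write $m=kn+r$ with $0\le r<n$. \citet{CC} let $n-r$ agents take their favorite $k$ remaining goods in turn, and then let the other $r$ agents take $k+1$ each. This mechanism is truthful and EFX. It is also \emph{non-bossy}: no agent can change the allocation without changing her own bundle. They further show that, up to the order of the agents, it is the only such mechanism that is Pareto optimal and neutral (independent of the names of the goods).

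That work sets computation aside, and its mechanism is expensive: the first agent must find her best bundle among $\binom mk$ candidates. The uniqueness theorem leaves room for cheaper mechanisms, since a designer may give up Pareto optimality and neutrality. She could offer only some of the bundles, give different agents priority over different goods, or have agents trade or vote. In this work we determine which of these options are compatible with truthfulness, non-bossiness and EFX, and how much they can save.

\subsection{Our Contributions}

All our mechanisms are deterministic and allocate every good. We assume $k\ge2$ and $1\le r<n$. The other cases are easy to compute: for $r=0$ any fixed allocation into bundles of equal size is EFX, and for $k\le1$ the agents only need to compare single goods. For $r\ge2$ we write
\[
\lambda=\frac{n-1}{r-1}.
\]

\paragraph{Characterization.}
In Section~\ref{sec:char} we describe all truthful, non-bossy and EFX mechanisms on strict leveled valuations (Theorem~\ref{thm:char}). The agents who receive $k$ goods are served one at a time, and each picks from a menu that depends only on the earlier picks. Every menu must contain all $k$-subsets of all bundles of size $k+1$ that can still arise. Thus EFX forces a dictatorial structure with no assumption of efficiency or symmetry. The menus, however, may omit bundles.

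\paragraph{Lower bounds.}
In Section~\ref{sec:lower} we show that they cannot omit too many. For $r=1$ they omit nothing (Theorem~\ref{thm:one}). In that case Pareto optimality follows from the other axioms, and the mechanism of \citet{CC} makes the optimal number of queries up to a factor $O(n)$. For $r\ge2$, the first menu has at least $\frac12e^{\min\{k,\lambda\}/6}$ bundles (Theorem~\ref{thm:lower}). In particular, for every fixed $r\ge1$ and $m=n^2+r$, every truthful non-bossy EFX mechanism needs $2^{\Omega(\sqrt m)}$ value queries, even if the valuations are submodular. When valuations are given by circuits, no such mechanism runs in polynomial time for all $n$ and $m$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Corollary~\ref{cor:np}).

\paragraph{Upper bound.}
In Section~\ref{sec:upper} we show that $\min\{k,\lambda\}$ is the right parameter. For $r\ge2$ we construct a truthful non-bossy EFX mechanism that makes $m^{O(\lambda\log^2(2\lambda))}$ queries (Theorem~\ref{thm:upper}). Offering all bundles costs $m^{O(k)}$ queries, so the better of the two mechanisms makes $2^{O(\min\{k,\lambda\}\log^3m)}$ queries. Table~\ref{tab} collects the bounds.

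\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
 & Queries needed & Queries sufficient\\ \hline
$r=1$ & $\binom mk-1$ (Theorem~\ref{thm:one}) & $n\binom mk$\\ \hline
$2\le r<n$ & $\frac12e^{\min\{k,\lambda\}/6}-1$ (Theorem~\ref{thm:lower}) & $n\binom mk$, or $m^{O(\lambda\log^2(2\lambda))}$ (Theorem~\ref{thm:upper})
\end{tabular}
\caption{Value queries of deterministic truthful non-bossy EFX mechanisms under leveled valuations, for $m=kn+r$ and $k\ge2$. The bound $n\binom mk$ comes from the mechanism of \citet{CC}, with its last $r$ picks replaced by a fixed split.}
\label{tab}
\end{table}

\subsection{Related Work}

\textbf{Leveled valuations.} The closest work is that of \citet{CC}. Their uniqueness theorem rests on a result of \citet{Papai00}, who characterized the truthful, non-bossy, neutral and Pareto optimal mechanisms on this domain. \citet{AKM} sharpened the maximin share guarantee of the same mechanism for additive leveled valuations.

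\textbf{Characterizations.} Dictatorship theorems for the assignment of bundles usually assume Pareto optimality or a full range \citep{Papai01,Hatfield}. \citet{BM} dispense with efficiency. They assume neutrality and a domain containing all lexicographic preferences, which the leveled domain does not. \citet{ABCM} need neither axiom, but treat two additive agents. \citet{RootAhn} show that efficient truthful mechanisms for two agents under a feasibility constraint are ``local dictatorships''. Our Lemma~\ref{lem:pair} is a version of their idea, and we prove it in the form we need.

\textbf{Query complexity.} \citet{PR} proved an exponential lower bound for finding an EFX allocation of $2k+1$ goods to two agents, regardless of incentives. Their instances are essentially leveled and have $n=2$ and $r=1$. \citet{GHH} proved PLS-completeness for identical submodular valuations, and extended it to more agents without requiring the valuations to be leveled. Neither result covers leveled instances with $r\ge2$. The strategy of showing that a truthful mechanism has a large menu, and then that the menu is hard to search, comes from combinatorial auctions \citep{Dobzinski}. The step from a large family of outcomes to computational hardness follows \citet{PSS}.

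\section{Model and Preliminaries}

\textbf{Model.} There is a set $N$ of $n$ agents and a set $M=\{1,\dots,m\}$ of goods, where $m=kn+r$, $k\ge2$ and $1\le r<n$. An allocation $(A_1,\dots,A_n)$ is a partition of $M$. A $k$-set is a set of $k$ goods. A value query returns the value $v_i(S)$ of one agent for one set. Algorithms are deterministic.

\textbf{Valuations.} A valuation $v:2^M\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$ is \emph{leveled} if $v(S)>v(T)$ whenever $|S|>|T|$. It is \emph{strict} if distinct sets have distinct values. For any $\pi:2^M\to[0,1]$ with $\pi(\emptyset)=0$, the valuation
\begin{equation}\label{eq:val}
v(S)=(2m+1)|S|-|S|^2+\pi(S)
\end{equation}
is leveled. It is also submodular, because a good added to a set of size $x$ has marginal value within $1$ of $2(m-x)$. So submodular leveled valuations realize all rankings of the sets of each size.

In Sections~\ref{sec:char} and~\ref{sec:lower}, the domain may be taken to be all strict leveled valuations or only the submodular ones. Our lower bounds extend to mechanisms that accept ties, by restricting those mechanisms to strict reports.

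\textbf{Fairness.} An allocation is EFX if $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for all agents $i,j$ and all $g\in A_j$. Under leveled valuations, the bundle sizes of an EFX allocation differ by at most one. Hence $n-r$ bundles have $k$ goods and $r$ bundles have $k+1$. We call these bundles, and their owners, \emph{small} and \emph{large}. A \emph{trim} of such an allocation is a $k$-subset of a large bundle. An allocation with these sizes is EFX exactly when every small agent weakly prefers her bundle to every trim, since all other comparisons are decided by size.

\textbf{Mechanisms.} A mechanism $f$ maps each profile $v=(v_1,\dots,v_n)$ of reports to an allocation. It is \emph{truthful} if $v_i(f_i(v))\ge v_i(f_i(v_i',v_{-i}))$ always holds. It is \emph{non-bossy} if $f_i(v_i',v_{-i})=f_i(v)$ implies $f(v_i',v_{-i})=f(v)$. On strict valuations, the two properties together amount to group strategyproofness \citep{Papai00}. The mechanism is EFX if $f(v)$ is EFX for every $v$. The \emph{menu} $\menu_i(v)$ of agent $i$ is the family of bundles she can obtain by varying her report against $v_{-i}$.

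\begin{lemma}\label{lem:basic}
Let $f$ be truthful, non-bossy and EFX.
\begin{enumerate}
\item[(a)] All sets in $\menu_i(v)$ have the same size, and $i$ receives her favorite among them.
\item[(b)] If an agent changes her report so that no set of the same size overtakes her bundle, the allocation does not change.
\item[(c)] If $i$ is small at $v$, then every trim of $f(v)$ belongs to $\menu_i(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By truthfulness, each report gives $i$ its best set in the menu. This set has the maximum size in the menu, and every set in the menu results from some report. This proves (a). In (b), her bundle remains her favorite in the menu, so non-bossiness applies.

For (c), suppose that a trim $S$ is not in her menu, and let her move $S$ to the top of her ranking of the $k$-sets. Her bundle does not change, so neither does the allocation. The allocation now violates EFX.
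\end{proof}

By (b), $f$ depends only on the rankings of the $k$-sets and of the $(k+1)$-sets, so we identify a report with these two rankings. An agent \emph{raises} $X$ by moving it to the top among the sets of its size. We write $v[i:X]$ for the profile obtained when $i$ does so. The following consequences of Lemma~\ref{lem:basic} are used throughout.
\begin{itemize}
\item Agent $i$ receives $X$ at $v[i:X]$ if and only if $X\in\menu_i(v)$. Otherwise we say that the raise \emph{fails}.
\item A failed raise can be withdrawn without changing the allocation.
\item An agent who holds $X$ can switch to any report with $X$ on top without changing the allocation.
\end{itemize}

\section{Characterization}\label{sec:char}

In this section we prove that the three axioms leave only one kind of mechanism.

\begin{definition}
A \emph{menu dictatorship} proceeds as follows. Its \emph{history} is the list of agents served so far, with their bundles. While more than $r$ agents are unserved, the history determines an unserved agent and a nonempty menu of $k$-sets of unallocated goods, and the agent receives her favorite from this menu. When $r$ agents remain, the history determines a truthful non-bossy mechanism among them, which gives each of them $k+1$ of the remaining goods.

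A menu dictatorship is \emph{closed} if, in every run, every trim of the final allocation belongs to all $n-r$ menus of that run.
\end{definition}

\begin{theorem}\label{thm:char}
Let $k\ge2$ and $1\le r<n$. A mechanism on strict leveled valuations is truthful, non-bossy and EFX if and only if it is a closed menu dictatorship.
\end{theorem}

The main task is to find the agent who picks first. We fix a good $g$ and study profiles at which nobody wants it. At each such profile one agent has priority over $g$. We show that this agent depends neither on the profile nor on $g$. Until the end of the section, $f$ is truthful, non-bossy and EFX.

\subsection{Two Agents at a Time}

Fix a profile $v$ and two agents $i,j$. A set is \emph{attainable} for $i$ against $j$ if it is in the menu of $i$ for some report of $j$, with all other reports as in $v$. It is \emph{secure} for $i$ against $j$ if this holds for every report of $j$. Neither notion depends on $v_i$ or $v_j$.

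\begin{lemma}\label{lem:pair}
Let $X$ be attainable for $i$ against $j$, let $Y$ be attainable for $j$ against $i$, and let $X\cap Y\neq\emptyset$. Then exactly one of the two sets is secure.
\end{lemma}

\begin{proof}
If both were secure, the agents could obtain both by raising them. Suppose that neither is secure. Since the sets are attainable, some reports of $i$ and $j$ give them bundles $(X,Y_1)$, and some other reports give them bundles $(X_1,Y)$. Let $a$ be a report of $i$ obtained by raising $X_1$ and then $X$. Let $b$ be a report of $j$ obtained by raising $Y_1$ and then $Y$.

Take a report of $j$ that excludes $X$ from the menu of $i$, and let $b'$ be this report with $Y$ raised. As $b'$ has $Y$ on top, some report of $i$ yields $(X_1,Y)$ against it. So at $(a,b')$ agent $i$ receives $X$ or $X_1$. If she received $X$, the raise of $Y$ would fail and could be withdrawn, contradicting the choice of the report of $j$. Hence she receives $X_1$, and by non-bossiness $j$ receives $Y$.

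Since $b$ also has $Y$ on top, $j$ receives $Y$ at $(a,b)$. By symmetry, $i$ receives $X$ at $(a,b)$. This is impossible.
\end{proof}

\begin{lemma}\label{lem:large}
If $i$ is small and $j$ is large at $v$, then no report of $j$ changes the menu of $i$.
\end{lemma}

\begin{proof}
Let $v'$ differ from $v$ only in the report of $j$, and suppose that $X\in\menu_i(v')\setminus\menu_i(v)$. Let $B=f_j(v)$ and let $S$ be a $k$-subset of $B$. The allocation at $v[i:X]$ is $f(v)$, and it remains so when $j$ switches to $v'_j$ with $B$ raised. Against this report, the menu of $i$ therefore excludes $X$, and it includes $S$ by Lemma~\ref{lem:basic}(c).

Now let $i$ raise $S$ and then $X$. She receives $S$, so the raise of $B$ fails. After it is withdrawn, $j$ reports $v'_j$ and $i$ still receives $S$. But $X$ is then in her menu and on top of her ranking, a contradiction.

Thus $\menu_i(v')\subseteq\menu_i(v)$. In particular $i$ is small at $v'$, and $j$ is large at $v'$ by Lemma~\ref{lem:basic}(a). The reverse inclusion follows by symmetry.
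\end{proof}

\subsection{The Leader of a Good}

Fix a good $g$. A report is \emph{$g$-averse} if it ranks the $k$-sets containing $g$ below all other $k$-sets. A profile is $g$-averse if all its reports are. At such a profile $g$ lies in a large bundle, as otherwise its small owner would prefer every trim to her own bundle.

Call $i$ a \emph{leader} at a $g$-averse profile if she is small and, against each other agent, all her attainable sets containing $g$ are secure.

\begin{lemma}\label{lem:leader}
Every $g$-averse profile has exactly one leader. Moreover, if $i\ne j$ and two $g$-averse profiles agree outside $\{i,j\}$, then $i$ cannot lead at one while $j$ leads at the other.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(c), a leader has a trim containing $g$ in her menu, and this trim is secure against every other agent. So the second statement, and with it uniqueness, follows from Lemma~\ref{lem:pair}.

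For existence, let $S\ni g$ be a trim of $f(v)$. Let the agents who are small at $v$ raise $S$ one after another. The first receives $S$. Each later raise either gives $S$ to the agent who makes it, or changes nothing. Let $i$ be the final holder of $S$, and consider an agent $j\neq i$.

Suppose that $j$ is small at $v$. Withdrawing all raises except those of $i$ and $j$ shows that $S$ is not secure for $j$ against $i$, although it is attainable. By Lemma~\ref{lem:pair}, all sets containing $g$ that are attainable for $i$ against $j$ are secure. If $j$ is large at $v$, the same conclusion follows from Lemma~\ref{lem:large}.
\end{proof}

It remains conceivable that a third agent decides who the leader is. The next lemma restricts such an agent, and the one after it rules her out.

\begin{lemma}\label{lem:tie}
Let $v,v'$ be $g$-averse profiles that differ only in the report of an agent $p$. Suppose that they have different leaders, $i$ at $v$ and $j$ at $v'$. Let $B$ be a $(k+1)$-set containing $g$, let $h\in B\setminus\{g\}$, and let $\mathcal S$ be the family of $k$-subsets of $B$ containing $g$.

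If, at one of the two profiles, the menus of $i$ and $j$ both contain $\mathcal S$, then this holds at both profiles. Moreover, at $v'[j:B\setminus\{h\}]$ agent $j$ receives $B\setminus\{h\}$, and $h$ goes to a small agent other than $p$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:leader}, $p\notin\{i,j\}$. Each of $i$ and $j$ leads at one of the two profiles, so the sets in $\mathcal S$ are secure against $p$ for both of them. Hence both menus contain $\mathcal S$ for every report $q$ of $p$.

For $S\in\mathcal S$, let $C(q,S)$ be the profile obtained from $v$ when $p$ reports $q$ and both $i$ and $j$ raise $S$. The sets in $\mathcal S$ intersect pairwise. By Lemma~\ref{lem:pair}, for each $q$ there is an agent $W(q)\in\{i,j\}$ for whom all of them are secure against the other. This agent receives $S$ at $C(q,S)$ for every $S\in\mathcal S$. By the definition of a leader,
\[
W(v_p)=i\qquad\text{and}\qquad W(v'_p)=j.
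\]

From now on let $S=B\setminus\{h\}$. The raise of $i$ fails at $C(v'_p,S)$, so this profile has the same allocation as $v'[j:S]$, and $j$ receives $S$. Agent $p$ can take $S$ away from $j$ by switching from $C(v'_p,S)$ to $C(v_p,S)$. By Lemma~\ref{lem:large}, $p$ is small in this allocation.

Suppose that $h$ goes to $p$ or to a large agent. In either case the menu of $p$ at $v'[j:S]$ contains a $k$-set $Z\ni h$; in the second case we use Lemma~\ref{lem:basic}(c). Write $q^Z$ for the report $q$ with $Z$ raised. As $k\ge2$, some $S'\in\mathcal S$ contains $h$. At $C(q^Z,S')$ the good $h$ goes to $i$ or $j$, so the raise of $Z$ fails. Therefore
\begin{equation}\label{eq:W}
W(q^Z)=W(q)\quad\text{for every }q.
\end{equation}

In particular, the raise of $i$ fails at $C((v'_p)^Z,S)$. The allocation there is thus that of $v'[j:S][p:Z]$, in which $p$ receives $Z$. So $p$ can switch to $(v_p)^Z$ without changing the allocation, and $j$ receives $S$ at $C((v_p)^Z,S)$. This gives $W((v_p)^Z)=j$, contradicting \eqref{eq:W}.
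\end{proof}

\begin{lemma}\label{lem:const}
All $g$-averse profiles have the same leader.
\end{lemma}

\begin{proof}
Suppose not. Changing one report at a time, we find two $g$-averse profiles that differ in one report and have different leaders. Let $B\ni g$ be the large bundle at the first of them, and fix $h\in B\setminus\{g\}$.

Call a pair $(v,v')$ of $g$-averse profiles \emph{bad} if they differ in one report, have different leaders, and $B$ is a bundle of $f(v)$. Let $\Phi(v)$ count the triples consisting of an agent and two $k$-sets $Z,Z'$ avoiding $g$, such that $h\in Z\setminus Z'$ and the agent ranks $Z$ above $Z'$. Choose a bad pair minimizing $\Phi(v)$. Let $i$ and $j$ be the leaders at $v$ and $v'$, and let $p$ be the agent whose report differs.

Agent $j$ has a $k$-set that is secure against $p$, so she is small at $v$ as well. By Lemma~\ref{lem:basic}(c), the menus of $i$ and $j$ at $v$ contain all $k$-subsets of $B$. Hence Lemma~\ref{lem:tie} applies. At $v'[j:B\setminus\{h\}]$, agent $j$ holds $g$, and $h$ lies in the bundle $Z$ of a small agent $p'\notin\{p,j\}$. The trims of this allocation avoid both $g$ and $h$, and by EFX agent $p'$ ranks $Z$ above them.

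Let $p'$ move $Z$ to the last place among the $k$-sets avoiding $g$. This turns $v,v'$ into $g$-averse profiles $\bar v,\bar v'$, with $\Phi(\bar v)<\Phi(v)$. Agent $p'$ does not hold $Z$ at $v$, because $h\in B$. So $f(\bar v)=f(v)$. By minimality, neither $(\bar v,v)$ nor $(\bar v,\bar v')$ is bad, and therefore $i$ leads at $\bar v'$.

Now $\bar v'$ and $v'$ differ only in the report of $p'$, and their leaders are $i$ and $j$. The first application of Lemma~\ref{lem:tie} showed that both menus contain $\mathcal S$ at $v'$. So the lemma applies to $(\bar v',v')$. It says that at $v'[j:B\setminus\{h\}]$ the good $h$ goes to an agent other than $p'$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

Let $d(g)$ be the leader given by Lemma~\ref{lem:const}. Let $\mathcal T$ be the family of all trims of all allocations in the range of $f$. Every good $g$ lies in a member of $\mathcal T$, as any $g$-averse profile shows.

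\begin{claim}\label{cl:control}
If $g\in S\in\mathcal T$, then $S$ is in the menu of $d(g)$ at every profile.
\end{claim}

\begin{proof}
Let $d=d(g)$, and take a profile at which $S$ is a trim. No small agent holds $g$, so all agents can move the $k$-sets containing $g$ to the bottom without changing the allocation. Thus $S$ is in the menu of $d$ at some $g$-averse profile. Since $d$ leads at every such profile, we can change one report at a time and keep $S$ in her menu. It follows that $S$ is in her menu whenever at most one of the other agents fails to be $g$-averse.

Now let $v$ be arbitrary, and consider $v[d:S]$. Every agent other than $d$ and the holder of $g$ can become $g$-averse without changing the allocation. Hence $d$ receives $S$.
\end{proof}

\begin{claim}\label{cl:same}
The agent $d(g)$ is the same for all goods $g$.
\end{claim}

\begin{proof}
As $k\ge2$, any two goods of a large bundle lie in a common trim. By Claim~\ref{cl:control} they have the same leader, since two agents cannot both obtain that trim. Fix $g$ and let $M_1=\{h:d(h)=d(g)\}$. Every large bundle is then contained in $M_1$ or disjoint from it.

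Take a $g$-averse profile at which every agent ranks the $k$-subsets of $M_1\setminus\{g\}$ above all other $k$-sets. The large bundle $B\ni g$ lies in $M_1$, and $B\setminus\{g\}$ is a trim. By EFX every small agent receives a subset of $M_1$, so
\[
|M_1|\equiv(n-r)k\pmod{k+1}.
\]

Suppose that some good $g'$ lies outside $M_1$. Let $d(g')$ raise a set $S'\in\mathcal T$ containing $g'$. This set is disjoint from $M_1$, and she receives it by Claim~\ref{cl:control}. The profile is still $g$-averse, so all other small agents again receive subsets of $M_1$. Hence $|M_1|\equiv(n-r-1)k\pmod{k+1}$, a contradiction.
\end{proof}

Write $d$ for this agent. Her menu always contains $\mathcal T$, so she is always small.

\begin{claim}\label{cl:menu}
The menu of $d$ is the same at all profiles.
\end{claim}

\begin{proof}
Any ranking can be turned into any other by raises. So it suffices to show that a raise by an agent $j\neq d$ never removes a set from the menu of $d$. Suppose that $X\in\menu_d(v)\setminus\menu_d(v[j:Y])$, and choose $S\in\mathcal T$ intersecting $Y$. At $v[j:Y]$, let $d$ raise $S$ and then $X$. She receives $S$, so the raise of $Y$ fails. After it is withdrawn she still receives $S$, although $X$ is now in her menu. This is a contradiction.
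\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We prove necessity by induction on $n-r$. By Claim~\ref{cl:menu}, agent $d$ receives her favorite from a fixed menu, which contains $\mathcal T$. Fix her pick $X$. By non-bossiness, the rest of her report is irrelevant. The menus of the other agents now consist of subsets of $M\setminus X$, so only their rankings of these subsets matter.

We thus obtain a truthful, non-bossy and EFX mechanism for $n-1$ agents and $k(n-1)+r$ goods. If $n-1>r$, it is a closed menu dictatorship by induction. If $n-1=r$, it gives $k+1$ goods to each agent and serves as the final stage. Hence $f$ is a closed menu dictatorship.

Conversely, consider a closed menu dictatorship. The history before an agent is served does not depend on her report. A small agent receives her favorite from a menu determined by that history, and she affects the others only through this pick. A large agent takes part in a truthful non-bossy mechanism determined by the history. So the mechanism is truthful and non-bossy. It is EFX because every trim was on the menu of every small agent.
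\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we bound the size of the first menu of a closed menu dictatorship. This size is a lower bound on the cost of running the mechanism.

\begin{lemma}\label{lem:query}
An algorithm that computes a menu dictatorship with first menu $\menu$ makes at least $|\menu|-1$ value queries on some profile of strict submodular leveled valuations.
\end{lemma}

\begin{proof}
Give the first agent a strict valuation of the form \eqref{eq:val} with $\pi\le1/2$, and fix the others. Suppose that two sets of $\menu$ are not queried for her. One of them, say $S$, is not her bundle in the output. Changing $\pi(S)$ to $1$ leaves the run unchanged, but makes $S$ her favorite set in $\menu$.
\end{proof}

\subsection{One Large Bundle}

\begin{theorem}\label{thm:one}
Let $k\ge2$ and $r=1$. In every truthful non-bossy EFX mechanism on strict leveled valuations, the agents are served one at a time, and each small agent receives her favorite among all $k$-sets of unallocated goods. Every such mechanism is Pareto optimal and needs at least $\binom mk-1$ value queries.
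\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:char} and use induction on the number $j\ge2$ of unserved agents. Let $P$ be the set of unallocated goods, so $|P|\ge2k+1$. Let $X$ be on the current menu, and let $Y$ be any $k$-subset of $P\setminus X$.

After $X$ is picked, the run can end with $Y$ inside the large bundle. For $j=2$ this is immediate, and for $j>2$ it holds because all later menus are complete. By closure, $Y$ is on the current menu. Two $k$-subsets of $P$ that differ in one good are both disjoint from some third $k$-subset. So if one of them is on the menu, the other is too. Hence the menu is complete, and Lemma~\ref{lem:query} gives the query bound.

A Pareto improvement cannot shrink any bundle, so it preserves all sizes. It must then preserve the bundle of the first agent, that of the second, and so on.
\end{proof}

\subsection{Several Large Bundles}

\begin{theorem}\label{thm:lower}
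Let $k\ge2$ and $2\le r<n$. In every truthful non-bossy EFX mechanism on strict leveled valuations, the first menu has at least $\frac12e^{\min\{k,\lambda\}/6}$ sets. Hence the mechanism needs at least $\frac12e^{\min\{k,\lambda\}/6}-1$ value queries.
\end{theorem}

The idea is as follows. Color some goods red. An agent who picks an unusually red bundle leaves unusually few red goods behind, and so makes less red trims possible. By closure these trims were on her menu too. She could have picked one of them, which makes still redder trims possible. This feedback widens the menus as we go back in time. A small menu, however, is narrow for a typical coloring.

\begin{proof}
By Theorem~\ref{thm:char} the mechanism is a closed menu dictatorship. Let $\menu$ be its first menu. For a set $R\subseteq M$ of red goods, write $w(S)=|S\cap R|$.

\begin{claim}\label{cl:spread}
If $0<w(S)<k$ for all $S\in\menu$, then $w(S)-w(S')\ge\lambda$ for some $S,S'\in\menu$.
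\end{claim}

\begin{proof}
Consider a history with $j\ge r$ unserved agents and a set $P$ of unallocated goods. Let $\mathcal F$ be the family of trims over all runs that pass through this history. By closure, $\mathcal F$ is contained in $\menu$ and, if $j>r$, in the current menu. Define
\[
\mu=\frac{w(P)-r/2}{j},\qquad
\alpha=\max_{S\in\mathcal F}w(S)-\mu,\qquad
\beta=\mu-\min_{S\in\mathcal F}w(S).
\]
We show by induction on $j$ that
\begin{equation}\label{eq:spread}
\min\{\alpha,\beta\}\ \ge\ \Delta_j:=\frac{j-1}{2(r-1)}.
\end{equation}

For $j=r$, take any run through the history. Its large bundles partition $P$, so they contain $\mu+1/2$ red goods on average. By the hypothesis of the claim, each of them contains both a red good and a non-red good. Removing a non-red good from the reddest bundle gives $\alpha\ge1/2$. Removing a red good from the least red bundle gives $\beta\ge1/2$.

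Let $j>r$, so that $j\ge3$. The current agent may pick a set of $\mathcal F$ with $\mu+\alpha$ red goods. The resulting history has $\mu'=\mu-\alpha/(j-1)$, and its family of trims is contained in $\mathcal F$. By induction, one of these trims has at most $\mu'-\Delta_{j-1}$ red goods. She may equally pick a set with $\mu-\beta$ red goods. The two choices give
\[
\beta\ge\Delta_{j-1}+\frac{\alpha}{j-1}
\qquad\text{and}\qquad
\alpha\ge\Delta_{j-1}+\frac{\beta}{j-1}.
\]
Hence $\min\{\alpha,\beta\}\ge\Delta_{j-1}\cdot\frac{j-1}{j-2}=\Delta_j$, which proves \eqref{eq:spread}. At the empty history we obtain $\alpha+\beta\ge2\Delta_n=\lambda$.
\end{proof}

We finish with a random coloring, as in the classical bound of \citet{Erdos} for hypergraphs that are not two-colorable. Let $\theta=\frac12\min\{k,\lambda\}$, and color each good red independently with probability $\theta/k$. By Claim~\ref{cl:spread}, no coloring satisfies $0<w(S)<2\theta$ for all $S\in\menu$.

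For a fixed $k$-set $S$, the variable $w(S)$ is binomial with mean $\theta$. So $\Pr[w(S)=0]\le e^{-\theta}$, and the Chernoff bound gives $\Pr[w(S)\ge2\theta]\le e^{-\theta/3}$. By the union bound, $2e^{-\theta/3}|\menu|\ge1$. This is the claimed size, and Lemma~\ref{lem:query} gives the query bound.
\end{proof}

The obstacle persists when the valuations are given explicitly.

\begin{corollary}\label{cor:np}
Suppose that strict submodular leveled valuations are reported as circuits. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time mechanism is truthful, non-bossy and EFX on all instances with $m=n^2+2$.
\end{corollary}

\begin{proof}
Circuits realize all rankings, and by Lemma~\ref{lem:basic}(b) only the rankings matter. So Theorem~\ref{thm:lower} applies with $k=n$ and $r=2$, and the first menu $\menu$ has $2^{\Omega(n)}$ sets. By the Sauer--Shelah lemma \citep{Sauer}, there is a set $Z$ of $\Omega(n/\log n)$ goods such that every subset of $Z$ equals $S\cap Z$ for some $S\in\menu$. Take $Z$ and the identity of the first agent as advice.

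Given a Boolean formula with variables indexed by $Z$, let $\psi(S)=1$ if $|S|=k$ and the assignment $S\cap Z$ satisfies the formula. Let $\psi(S)=0$ otherwise. Give every agent the valuation \eqref{eq:val} with
\[
\pi(S)=\tfrac12\Bigl(\psi(S)+\sum_{g\in S}2^{-g}\Bigr).
\]
This valuation is strict and has a circuit of polynomial size. The first agent receives a set with $\psi(S)=1$ exactly when the formula is satisfiable.
\end{proof}

\section{Upper Bound}\label{sec:upper}

In this section we show that the dependence on $\lambda$ in Theorem~\ref{thm:lower} is nearly optimal.

\begin{theorem}\label{thm:upper}
Let $2\le r<n$. There is a truthful non-bossy EFX mechanism for leveled valuations that makes $m^{O(\lambda\log^2(2\lambda))}$ value queries.
\end{theorem}

We place the goods on a line and offer only bundles that consist of few intervals. Each pick breaks the remaining line into more pieces. To keep these breaks from accumulating in the large bundles, we require every later bundle to take roughly its proportional share of them.

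\subsection{The Cost of a Bundle}

For disjoint $X,Y\subseteq M$, let $e(X,Y)$ count the pairs $\{g,g+1\}$ with one good in $X$ and the other in $Y$. A \emph{record} $U=(U_1,\dots,U_\ell)$ is a list of disjoint, possibly empty, sets of goods. Its \emph{pool} $P=M\setminus\bigcup_tU_t$ is assumed nonempty. For $S\subseteq P$, define
\[
\delta_t(S)=e(S,U_t)-\frac{|S|}{|P|}\,e(P,U_t),
\qquad
c_U(S)=e(S,P\setminus S)+\sum_{t=1}^{\ell}|\delta_t(S)|.
\]
We call $c_U(S)$ the \emph{cost} of $S$.

Each $\delta_t$ is additive and vanishes on $P$. Hence $c_U(P\setminus S)=c_U(S)$, and $c_U$ is subadditive on disjoint sets. A single good has at most two neighbors, so its cost is at most $4$. Passing to complements, we see that removing one good from a set increases its cost by at most $4$.

\begin{lemma}\label{lem:remove}
Let $W\subsetneq P$ and $S\subseteq P'=P\setminus W$. Then
\[
c_U(S)\le c_{(U,W)}(S)+\frac{|S|}{|P'|}\,c_U(W).
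\]
\end{lemma}

\begin{proof}
Let $\rho=|S|/|P'|$, and let $\delta'_t$ refer to the record $(U,W)$. For $t\le\ell$, the definitions give $\delta'_t(S)=\delta_t(S)-\rho\,\delta_t(P')=\delta_t(S)+\rho\,\delta_t(W)$. Hence $|\delta_t(S)|\le|\delta'_t(S)|+\rho\,|\delta_t(W)|$. Moreover,
\[
e(S,P\setminus S)=e(S,P'\setminus S)+e(S,W)\le e(S,P'\setminus S)+|\delta'_{\ell+1}(S)|+\rho\,e(W,P').
\]
Adding these inequalities proves the lemma.
\end{proof}

Cheap sets are supplied by the following classical theorem.

\begin{proposition}[\citealp{SW}]\label{prop:sw}
Given $q$ finite nonatomic measures on an interval and $\rho\in[0,1]$, some union of at most $q$ subintervals has exactly a $\rho$ fraction of each measure.
\end{proposition}

\begin{lemma}\label{lem:cut}
Let $U$ be a record of length $\ell$ with pool $P$.
\begin{enumerate}
\item[(a)] For every integer $0\le x\le|P|$, some $x$-subset of $P$ has cost at most $4(\ell+1)$.
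\item[(b)] If $k+1$ divides $|P|$, then $P$ can be partitioned into $(k+1)$-sets, each of cost at most $12(\ell+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), represent the goods of $P$, in order, by consecutive unit cells. Apply Proposition~\ref{prop:sw} with $\rho=x/|P|$ to $\ell+1$ measures: length, and for each $t$ the measure with density $e(\{g\},U_t)$ on the cell of $g$. We obtain a set $K$ with at most $2(\ell+1)$ endpoints. Call a cell \emph{split} if it has one of these endpoints in its interior. Let $S$ consist of the unsplit cells inside $K$, together with enough split cells to reach size $x$. This is possible because $K$ has length $x$.

We have $\sum_t|\delta_t(S)|\le\sum_{g\text{ split}}e(\{g\},M\setminus P)$. Each pair counted by $e(S,P\setminus S)$ either contains a split good or has an endpoint of $K$ between its two cells. Since a good has at most two neighbors, each endpoint contributes at most $2$ to the cost. This proves (a).

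For (b), start with the single part $P$, which has cost $0$. Let $Q$ be a part of size $q(k+1)$, with $q\ge2$ and $c_U(Q)\le12(\ell+2)$. Apply (a) to the record $(U,P\setminus Q)$ with $x=\lfloor q/2\rfloor(k+1)$. This divides $Q$ into two parts. Each has size at most $\frac23|Q|$, and cost at most $4(\ell+2)$ in that record. By Lemma~\ref{lem:remove}, its cost in $U$ is at most $4(\ell+2)+\frac23\cdot12(\ell+2)=12(\ell+2)$. Repeat until all parts have size $k+1$.
\end{proof}

\subsection{The Mechanism}

\textbf{Description of the algorithm.} The small agents pick in $D$ rounds, and $n_t$ agents remain after round $t$. Let $L=\lceil\log_2(n/r)\rceil+1\ge2$. We define $r=n_D<\dots<n_0=n$ by starting from $r$ and applying
\[
n_{t-1}=\min\bigl\{n,\ n_t+\max\{1,\lfloor n_t/L\rfloor\}\bigr\}
\]
until $n$ is reached. Let $x_t=(n_{t-1}-n_t)/n_t$. Since $n_t\ge r\ge2$, we have $x_t\le1/2$; this is where we need two large bundles. The budgets are
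\[
b_D=12(D+2)+4,\qquad b_{t-1}=\frac{b_t}{1-x_t}.
\]
Let $U_t$ be the set of goods picked in round $t$, and let $U^t=(U_1,\dots,U_t)$. All ties are broken in a fixed order.

\begin{algorithm}[H]
\caption{A closed menu dictatorship with small menus}\label{alg}
\textbf{Input}: Leveled valuations, with $m=kn+r$ and $2\le r<n$\\
\textbf{Output}: An EFX allocation
\begin{algorithmic}[1]
\FOR{$t=1,\dots,D$}
\FOR{each of the next $n_{t-1}-n_t$ agents}
\STATE Give her her favorite among the $k$-sets $S$ of unallocated goods with $c_{U^{t-1}}(S)\le b_{t-1}$
\ENDFOR
\ENDFOR
\STATE Partition the remaining goods by Lemma~\ref{lem:cut}(b), applied to $U^D$
\STATE Give the parts to the last $r$ agents in a fixed order
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a moment during round $t$ or at its end, and let $W$ be the set of goods picked so far in this round. By subadditivity, $c_{U^{t-1}}(W)\le x_tn_tb_{t-1}$. At least $kn_t$ goods are unallocated. So for every $k$-set $S$ of unallocated goods, Lemma~\ref{lem:remove} gives
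\begin{equation}\label{eq:step}
c_{(U^{t-1},W)}(S)\le b_t\quad\Longrightarrow\quad c_{U^{t-1}}(S)\le b_t+x_tb_{t-1}=b_{t-1}.
\end{equation}

\textbf{Correctness.} By Lemma~\ref{lem:cut}(a), some $k$-set has cost at most $4(t+1)\le b_t$ in the record $(U^{t-1},W)$. By \eqref{eq:step}, every menu is therefore nonempty. Every trim $S$ of the final allocation satisfies $c_{U^D}(S)\le12(D+2)+4=b_D$. Applying \eqref{eq:step} at the end of each round gives $c_{U^t}(S)\le b_t$ for all $t$, so $S$ was on every menu. Thus Algorithm~\ref{alg} is a closed menu dictatorship. It is truthful, non-bossy and EFX by the converse part of the proof of Theorem~\ref{thm:char}, which is unaffected by ties.

\textbf{Number of queries.} In the same way, \eqref{eq:step} shows that every set $S$ on any menu satisfies $e(S,M\setminus S)=c_{U^0}(S)\le b_0$. Such a set is determined by the consecutive pairs that it separates and by whether it contains the first good. So each menu has at most $2m^{b_0}$ sets, and $2nm^{b_0}$ queries suffice.

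It remains to bound $b_0$. Each step from $n_t$ to $n_{t-1}$, except possibly the one that reaches $n$, multiplies the number of agents by at least $1+1/(2L)$. Any $2L$ such steps at least double it, so $D\le2L^2$. Since $x_t\le\max\{1/n_t,1/L\}$ and the $n_t$ are distinct,
\[
\sum_{t=1}^Dx_t^2\le\sum_{j\ge2}\frac1{j^2}+\frac D{L^2}\le3.
\]
We also have $\prod_t(1+x_t)=n/r\le\lambda$, and $1/(1-y)\le e^{2y}$ for $0\le y\le1/4$. Therefore
\[
b_0=b_D\prod_{t=1}^D\frac{1+x_t}{1-x_t^2}\le e^6\lambda\,b_D=O\bigl(\lambda\log^2(2\lambda)\bigr).\qedhere
\]
\end{proof}

\section{Conclusion and Discussion}

For $k\ge2$ and $r\ge1$, truthfulness, non-bossiness and EFX force a mechanism for strict leveled valuations to be a closed menu dictatorship. With one large bundle, the designer chooses only who picks next. With several, she can also shorten the menus, and $\min\{k,\lambda\}$ determines the logarithm of their least possible size up to polylogarithmic factors in $m$.

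Our lower bounds use non-bossiness throughout. We do not know whether the bound for $m=n^2+2$ holds for all truthful mechanisms, or for algorithms that ignore incentives. It would also be interesting to remove the logarithmic gap between Theorems~\ref{thm:lower} and~\ref{thm:upper}. By Theorem~\ref{thm:char}, this is a purely combinatorial question about closed systems of menus.

\end{document}
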